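# An Asymptotically Sharp Bound on the Value of Content in Polling Markov Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**—The uncertainty of information (UoI) of a Markov source depends on the value of its last sample, whereas the age of information (AoI) does not. This paper bounds what a scheduler can gain by reading these values. A monitor polls independent stationary Markov sources over channels that are independent of the sources, and each sample arrives within one slot or is lost. The information delivered by a policy is the amount by which it lowers the expected sum-UoI. For irreducible aperiodic sources with at most $N$ states, we prove that every policy is matched within a factor $\Gamma_N=(1+o(1))\ln N/\ln\ln N$ by a policy that never reads a sample. The factor does not depend on the transition probabilities, the number of sources, the channels or the scheduling constraints, and it holds for finite-horizon, discounted and average criteria. As $N\to\infty$, it is attained by identical sources on any number of reliable channels. The bound extends to continuous-state sources under an exponential moment condition and a mixing condition. If total variation replaces relative entropy, the factor is an absolute constant. We also find the worst-case ratio of the optimal average UoIs themselves. For $km$ finite-state sources on $m$ reliable channels it is $(k+1)/2$, already with three states. For binary sources with nonnegative correlation, its supremum over all system sizes is $2$.

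## I. Introduction

A monitor that follows many processes through a few channels must keep deciding which of them to refresh. The usual guide is AoI [3], the time since the last received sample was taken. AoI ignores what that sample said. Chen, Liew and Shao [2] therefore proposed UoI, the entropy of the current state given the value of the last sample. Chen and Liew [1] extended it to finite-state Markov sources and developed an index policy for it.

To see why values can matter, consider a machine that is dormant most of the time and changes state quickly while active. A scheduler that finds the machine dormant can leave it alone, and one that finds it active can follow it closely. An age-based scheduler treats the two cases alike and wastes most of its samples. A more elaborate source might reward the scheduler repeatedly: one sample could point to an informative moment, the sample taken then could point to a still more informative one, and so on.

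This paper asks how large the total advantage can be. The answer limits what any UoI-based polling policy can gain over AoI-based scheduling.

### A. Literature Review

Sun and Cyr [4], [5] measured freshness by the mutual information between the current state and the received samples. For a stationary Markov source sampled independently of its values, they showed that this is a nonincreasing function $I(\cdot)$ of the age. Scheduling then becomes an AoI problem of the kind studied in [6]. They noted that the reduction can fail when the sampling times depend on the source, and suggested such sampling as a research direction [5]. The fact that $I(\cdot)$ disregards the sampled value is a main motivation of [1].

Value-dependent policies are designed for various costs in [1], [2], [7]–[9]. Guha, Munagala and Shi [10] gave approximation algorithms for related restless bandits. Grünewälder and Khaleghi [11] bounded the advantage of switching between arms by a worst-case mixing coefficient. For our question, an elementary argument bounds the advantage by the reciprocal of the smallest stationary probability, which is unbounded even for two states. We know of no earlier bound that depends on the number of states alone.

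Our comparison policy runs an adaptive policy on an independent copy of the data. This device comes from decoupling theory [15] and from work on adaptivity gaps in stochastic probing [12], [13], where the probed items are independent. Krause and Guestrin [14] bounded the advantage of adaptive sampling for Gaussian processes with unknown parameters. A different, $L^2$ decoupling inequality for Markov chains appears in [16].

The proof uses the splitting construction of Athreya and Ney [17] and Nummelin [18], with a classical two-step minorization [19]. The link between mixing coefficients and regeneration times goes back to Bolthausen [20]. We need a version of that link whose constants are uniform over all chains.

### B. Main Results

Throughout, the sources are independent and stationary, and the channels are independent of them. The scheduler sees a source only through received samples, and a sample is delivered within one slot or not at all.

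Our main result, Theorem 1, applies to every scheduling policy and every irreducible aperiodic source with at most $N$ states. Summed over time, the information actually delivered is at most
$$\Gamma_N=(1+o(1))\frac{\ln N}{\ln\ln N}$$
times the value that the age function $I(\cdot)$ assigns to the policy. A policy that never reads samples achieves that value. Theorem 3 shows that the leading constant $1$ cannot be improved in the model of [1].

Theorem 1 also covers continuous-state sources, which [1] left for future work. There we require $I(j)\to0$, and $N$ bounds an exponential moment of the one-step information. Theorem 2 gives an absolute constant for total variation, for sources that have transition densities and mix. Theorem 4 compares the optimal UoIs themselves for finite-state sources.

The proof of Theorem 1 has three parts. We first construct times at which the source forgets its past, at a scale set by $I(\cdot)$. We then show that the scheduler cannot aim at a stretch between two such times before it has sampled that stretch. Finally, we show that long stretches containing unusually informative states must be rare, since they would otherwise contribute to $I(\cdot)$ at long lags.

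Section II states the model and Section III studies a single source. Section IV proves the upper bounds and Section V the matching lower bound. Section VI treats the ratio of UoIs, and Section VII concludes.

### C. Notations

Logarithms are natural. We write $H$ for entropy, $h$ for binary entropy, $D(\cdot\|\cdot)$ for relative entropy, and $\mathrm{TV}\in[0,1]$ for total variation distance. For an event $\mathcal E$, we write $E[V;\mathcal E]=E[V1_{\mathcal E}]$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

## II. Problem Statement

### A. System Model

There are $M$ independent stationary Markov chains $S_i(t)$, $t\in\mathbb Z$, on standard Borel spaces. The monitor knows their kernels $T_i$ and stationary laws $\omega_i$. It starts without samples and chooses an action in each slot $t=0,1,\dots$. Let $\gamma_i(t)=1$ if $S_i(t)$ is received by the end of slot $t$. Otherwise $\gamma_i(t)=0$, and this sample is never received.

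**Definition 1 (Polling network).** The system is a polling network if there is a random element $\Xi$, independent of the sources, such that:

1. Each action is a function of the monitor's history. The history consists of its random bits, which are part of $\Xi$, and the earlier actions, feedback and received samples.
2. The indicators $\gamma_i(t)$ and any feedback in slot $t$ are functions of $\Xi$ and the actions up to slot $t$.
3. Whether a policy is admissible depends only on the joint law of $\Xi$ and the actions.

This allows correlated fading, interference constraints, switching restrictions and energy budgets. The *standard model* is that of [1]: exactly $m<M$ sources are selected in each slot, and a selected source $i$ is received independently with probability $\rho_i$.

For $t\ge1$, the age $A_i(t)$ is $t-s$, where $s<t$ is the last slot with $\gamma_i(s)=1$. It is $\infty$ if there is no such slot. The belief $X_i(t)$ is the law of $S_i(t)$ given the history before slot $t$, and the UoI is $H(X_i(t))$. The mutual information between $S_i(t)$ and this history is
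$$E\,D(X_i(t)\|\omega_i)=H(\omega_i)-E\,H(X_i(t)).\tag{1}$$
The left side is defined on every state space. The equality also holds for differential entropies when they are finite.

Fix weights $w_1\ge w_2\ge\dots\ge0$ with finite sum. The *information* of a policy $\pi$ is
$$\mathcal I_w(\pi)=\sum_{t\ge1}w_t\sum_{i=1}^M E\,D(X_i(t)\|\omega_i).$$
This includes discounted and finite-horizon criteria. The *average information* $\mathcal I(\pi)$ is the lower limit of the finite-horizon averages. By (1), maximizing information is the same as minimizing the sum-UoI.

For a single source, let $I(j)=I(S(0);S(j))$ and $I(\infty)=0$.

**Definition 2 (Size).** A source has size at most $N$ if $I(j)\to0$ and
$$\int e^{D(T(x,\cdot)\|\omega)}\,\omega(dx)\le N.$$

An irreducible aperiodic chain with $N$ states has size at most $N$. Indeed, Jensen's inequality gives
$$e^{D(T(x,\cdot)\|\omega)}\le\sum_y \frac{T(x,y)^2}{\omega(y)}\le\sum_y \frac{T(x,y)}{\omega(y)},$$
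and the last sum has mean $N$ under $\omega$.

### B. Blind Policies

A policy is *blind* if its actions never use the values of received samples. The monitor still uses these values to form its beliefs. Under a blind policy the ages are independent of the sources, so (1) equals $E\,I_i(A_i(t))$, as in [5]. Finding the best blind policy is therefore an AoI problem.

**Definition 3 (Blind version).** The blind version $\pi^\circ$ of $\pi$ simulates an independent copy of all the sources. It runs $\pi$ on the real network, but replaces each received value by the state of the corresponding copy in that slot.

The joint law of $\Xi$, the actions and the ages is the same under $\pi$ and $\pi^\circ$. Hence $\pi^\circ$ is admissible whenever $\pi$ is, and
$$\mathcal I_w(\pi^\circ)=\sum_{t\ge1}w_t\sum_{i=1}^M E_\pi\, I_i(A_i(t)).\tag{2}$$

## III. Decomposition and the Single Source Problem

### A. Decomposition

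Fix a policy and a source. We drop the source index and write $S_t$ and $A_t$. Let $U$ consist of $\Xi$ and the paths of all other sources. It is independent of $S$. By induction on $t$, both $\gamma(t)$ and the history before slot $t$ are functions of $U$ and the samples of $S$ received before slot $t$. Let $\mathcal F_s=\sigma(U,S_r:r\le s)$.

**Lemma 1.** For $t,b\ge1$, the event $\{A_t<b\}$ belongs to $\mathcal F_{t-b}$. On $\{A_t<\infty\}\in\sigma(U)$, the time $t-A_t$ is a stopping time and $X(t)=T^{A_t}(S_{t-A_t},\cdot)$. On $\{A_t=\infty\}$, we have $X(t)=\omega$.

*Proof.* Given $\mathcal F_s$, the system can be run forward until the first reception after slot $s$ without using any further value of $S$. The time of that reception is thus $\mathcal F_s$-measurable, and the time of the very first reception is determined by $U$. This proves the measurability claims.

On $\{t-A_t=s\}$, the history before slot $t$ is $\mathcal F_s$-measurable. Given $\mathcal F_s$, the law of $S_t$ is $T^{t-s}(S_s,\cdot)$. This law is a function of the history, so it is the belief. On $\{A_t=\infty\}$, the history is a function of $U$. ∎

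We treat two divergences together. Let $\Delta$ be either relative entropy or total variation, and put
$$Z_j(x)=\Delta(T^j(x,\cdot),\omega),\qquad z(j)=E\,Z_j(S_0).$$
Convexity gives
$$Z_{j+k}\le T^kZ_j,\tag{3}$$
so $z$ is nonincreasing.

For the rest of this section, assume that $(S_0,S_1)$ has a density with respect to $\omega\otimes\omega$, that $z(1)<\infty$, and that $z(j)\to0$. For relative entropy we have $z=I$. These assumptions then follow from Definition 2, because Jensen's inequality gives $I(1)\le\ln N$.

We want to compare
$$G=\sum_t w_tE\,\Delta(X(t),\omega)\qquad\text{and}\qquad G^\circ=\sum_{j\ge1}a_jz(j),$$
where $a_j=\sum_tw_tP[A_t=j]$. These are the values of $\pi$ and $\pi^\circ$ for this source. Both vanish if $z(1)=0$, so assume $z(1)>0$. Let $F(k)=a_1+\dots+a_k$.

**Lemma 2.** The sequence $a_j$ is nonincreasing. For positive integers $c,k$, any $g\ge0$ and any $\theta\in(0,1]$,
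$$F(ck)\le cF(k),\qquad \sum_{j\ge ck}a_jg(\lceil j/c\rceil)\le c\sum_{j\ge k}a_jg(j),\qquad \sum_ja_jz(\lceil\theta j\rceil)\le \frac{G^\circ}{\theta}.$$

*Proof.* The age can reach $j+1$ only from $j$. See Appendix I. ∎

### B. Regeneration

Fix an integer $\ell\ge24$, and set
$$\delta=\min\{z(1),\ell^{-3}\},\quad \eta=\delta^{1/3},\quad n_0=\min\{j\ge1:z(j)\le\delta\},\quad n=2n_0.$$
If $n_0=1$, then $\delta F(n_0)\le G^\circ$. Otherwise $\delta F(n_0)\le2\delta F(n_0-1)\le2G^\circ$. In both cases
$$\delta F(n)\le4G^\circ.\tag{4}$$

Let $L_j$ be the density of $(S_0,S_j)$ with respect to $\omega\otimes\omega$. Define
$$\mathcal C=\Big\{x:\int \min\{1,L_{n_0}(x,y)\}\,\omega(dy)\ge1-\eta\Big\},$$
and define $\mathcal C'$ in the same way with the two arguments of $L_{n_0}$ exchanged. The integral equals $1-\mathrm{TV}(T^{n_0}(x,\cdot),\omega)$.

For relative entropy, the inequalities of Pinsker and Markov give $1-\omega(\mathcal C)\le\delta/(2\eta^2)$. For total variation, Markov's inequality gives $1-\omega(\mathcal C)\le\delta/\eta$. Since $z(n_0)$ is unchanged by time reversal, in both cases
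$$\omega(\mathcal C),\ \omega(\mathcal C')\ge1-\eta/2.\tag{5}$$
Using $uv\ge u+v-1$ for $u,v\in[0,1]$, we also obtain
$$L_n(x,y)=\int L_{n_0}(x,x')L_{n_0}(x',y)\,\omega(dx')\ge1-2\eta\qquad (x\in\mathcal C,\ y\in\mathcal C').$$

We now add randomness that is used only in the analysis. Let $\Theta$ be uniform modulo $n$, and let $\xi_s$, $s\in\mathbb Z$, be uniform on $[0,1]$. These variables are independent of each other and of $(U,S)$. A *block* is an interval $[s,s+n]$ with $s\equiv\Theta \pmod n$. It is *marked* if
$$S_s\in\mathcal C,\qquad S_{s+n}\in\mathcal C',\qquad \xi_s\le\frac{1-2\eta}{L_n(S_s,S_{s+n})}.$$

Let $\mathcal G_s$ be generated by $\mathcal F_s$, $\Theta$ and the $\xi_r$ with $r+n\le s$. The source is Markov with respect to this filtration. On $\{\Theta\equiv s\}$,
$$P\big[[s,s+n]\text{ is marked},\ S_{s+n}\in dy\mid\mathcal G_s\big]=(1-2\eta)1_{\mathcal C}(S_s)1_{\mathcal C'}(y)\,\omega(dy).\tag{6}$$
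Thus the source restarts from $\omega(\cdot\mid\mathcal C')$ at the end of a marked block. By (5), given $\Theta$, any fixed block is unmarked with probability at most $3\eta$.

Let $t-B_t$ be the start of the last marked block that ends by time $t-n$. Then $B_t\ge2n$, and $B_t>j$ means that $[t-j,t-n]$ contains no marked block. By stationarity, $q(j)=P[B_t>j]$ does not depend on $t$. For $k\le j$,
$$\{B_0>j\}\subseteq\{B_{k-j}>k\}.\tag{7}$$
The event on the right has probability $q(k)$. It is determined by $\Theta$ and by the source and marks up to time $k-j-n$.

**Lemma 3.** Let the event $\mathcal E$ be determined by $\Theta$ and by the source and marks up to time $s$. Let $V\ge0$ be determined by $\Theta$ and by the source and marks from time $s+g$ on, where $g\ge1$. Suppose that $E[e^V-1\mid\Theta]\le\varepsilon$. For total variation, suppose also that $V\le1$. Then
$$E[V;\mathcal E]\le z(g)+\varepsilon P[\mathcal E].$$

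*Proof.* Condition on $\Theta$. Let $\mu$ be the joint law of the indicated past and future, and let $\nu$ be the product of its marginals. The Markov property and data processing give $\Delta(\mu,\nu)\le z(g)$.

For total variation, the claim follows from $V\le e^V-1$. For relative entropy, apply the Donsker–Varadhan inequality $E_\mu\phi\le D(\mu\|\nu)+\ln E_\nu e^\phi$ [21] to $\phi=V1_{\mathcal E}$, and use $\ln(1+u)\le u$. Finally, average over $\Theta$. ∎

**Lemma 4.** The variable $B_t$ is finite almost surely, and
$$\sum_{j\ge48n}a_jq(j)=O(G^\circ),\qquad \delta\sum_{j\ge1}a_jq(j)=O(G^\circ).$$

*Proof.* Lemma 3 bounds $q(j)$ in terms of $q(\lceil j/2\rceil)$. See Appendix I. ∎

### C. Separating the Age from the Source

The next lemma disposes of the slots in which the source has restarted since its last sample.

**Lemma 5.** For any integers $c(j)$ with $1\le c(j)\le\min\{j,n\}$,
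$$G\le2G^\circ+\sum_tw_tE\big[Z_{c(A_t)}(S_{t-c(A_t)});\,A_t<B_t\big].$$

*Proof.* Fix $t$ and work on $\{A_t<\infty\}$. By (3), $Y_s=Z_{t-s}(S_s)$, $0\le s<t$, is an integrable submartingale for $(\mathcal G_s)$.

Put $\sigma_t=t-A_t$ and $\sigma_t'=t-c(A_t)$. Let $\tau_t$ be the end of the first marked block that starts at or after $\sigma_t$. These are stopping times, and $\sigma_t\le\min\{\tau_t,\sigma_t'\}<t$. Lemma 1 and optional sampling give
$$E\,\Delta(X(t),\omega)=E[Y_{\sigma_t};A_t<\infty]\le E[Y_{\tau_t};\tau_t<t]+E[Y_{\sigma_t'};\tau_t>\sigma_t'].$$
If $\tau_t>\sigma_t'$, then $[\sigma_t,t-n]$ contains no marked block, so $A_t<B_t$. The last term is therefore covered by the sum in the statement.

For the other term, fix $j\ge1$. The event $\{\tau_t=t-j\}$ is the intersection of an event in $\mathcal G_{t-j-n}$ with the event that $[t-j-n,t-j]$ is marked. By (5) and (6),
$$E[Y_{\tau_t};\tau_t=t-j]=P[\tau_t=t-j]\int Z_j\,d\omega(\cdot\mid\mathcal C')\le2z(j)P[\tau_t=t-j].$$

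It remains to show that $\sum_tw_tP[\tau_t=t-j]\le a_j$. On a fixed sample path, map each $t$ with $\tau_t=t-j$ to $t'=\sigma_t+j$. Then $t'\le t$, so $A_{t'}=j$ and $w_{t'}\ge w_t$. The map is injective, because $\sigma_t$ determines $\tau_t$ and hence $t$. Taking expectations proves the claim. ∎

In the remaining slots, the age can be replaced by an independent copy at almost no cost.

**Lemma 6.** Let $V_t=V(S_{t-n},\dots,S_{t-1})$ for a fixed function $V\ge0$. Then
$$\sum_tw_tE[V_t;A_t<B_t]\le\frac1{\omega(\mathcal C)}\sum_ja_jE[V_0;B_0>j].$$

*Proof.* Fix $b\ge2n$. The event $\{B_t=b\}$ says that $[t-b,t-b+n]$ is a marked block and that all later blocks ending by $t-n$ are unmarked. These later blocks and $V_t$ involve the source only from time $t-b+n$ on. Hence (6) gives a constant $c_b$ such that
$$E[V_t1_{\{B_t=b\}}\mid\mathcal G_{t-b}]=c_b\,1_{\{\Theta\equiv t-b\}}1_{\mathcal C}(S_{t-b}).$$
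In particular, $E[V_0;B_0=b]=c_b\,\omega(\mathcal C)/n$.

By Lemma 1, $\{A_t<b\}$ belongs to $\mathcal G_{t-b}$ and is independent of $\Theta$. Therefore
$$E[V_t;A_t<b,\,B_t=b]\le \frac{c_b}{n}P[A_t<b]=\frac{P[A_t<b]\,E[V_0;B_0=b]}{\omega(\mathcal C)}.$$
Sum over $b$, and then over $t$ with weights $w_t$. ∎

## IV. The Value of Content

### A. Shannon Information

**Theorem 1.** There are finite constants $\Gamma_N$, depending only on $N$, with
$$\Gamma_N=\Big(1+O\Big(\frac{\ln\ln\ln N}{\ln\ln N}\Big)\Big)\frac{\ln N}{\ln\ln N}\qquad(N\to\infty),$$
such that the following holds. In every polling network whose sources have size at most $N$, every policy $\pi$ satisfies
$$\mathcal I_w(\pi)\le\Gamma_N\,\mathcal I_w(\pi^\circ)$$
for all nonincreasing summable weights $w$. Moreover, $\mathcal I(\pi)\le\Gamma_N\,\mathcal I(\pi^\circ)$.

*Proof.* The statement for average information follows from the finite-horizon case. By (2), it suffices to prove $G\le\Gamma_NG^\circ$ for one source, with $\Delta$ the relative entropy. We may assume that $N$ exceeds a large absolute constant, since increasing $N$ weakens the hypothesis. Take
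$$\ell=\lceil\ln\ln N\rceil,\qquad K=\frac{\ln N}{\ell^2}.$$

*Step 1: Rounding the age.* Define lags $1=j_1<\dots<j_R=n_0$ as follows. If $j_k<n_0$, let $j_{k+1}$ be the first $j>j_k$ such that $I(j)\le I(j_k)/2$ or $j=n_0$. We have $I(j_k)>\delta$ for $k<R$, so
$$R\le2+\log_2(\ell^3\ln N)\le2\ell.$$
Let $c(j)$ be the largest of these lags that does not exceed $j$. Then $I(c(j))\le2I(j)+\delta$.

The contribution of unusually informative states is recorded by
$$W_t=\max_{k\le R}\ Z_{j_k}(S_{t-j_k})\,1\{Z_{j_k}(S_{t-j_k})>KI(j_k)\}.$$
For finite $A_t$,
$$Z_{c(A_t)}(S_{t-c(A_t)})\le2KI(A_t)+K\delta+W_t.$$
Apply Lemma 5, then Lemma 6 with $V_t=K\delta+W_t$, and then Lemma 4. This gives
$$G\le O(K)\,G^\circ+\frac1{\omega(\mathcal C)}\sum_ja_jE[W_0;B_0>j].\tag{8}$$

*Step 2: Moments of $W_0$.* Markov's inequality gives $P[W_0>0]\le R/K$. By (3) and Jensen's inequality, $Ee^{Z_j(S_0)}\le N$ for every $j$. Hence $E[e^{W_0};W_0>0]\le RN$. Set
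$$\kappa=\frac{\ln(NK)}{\ln(K/(2\ell^6))}=\Big(1+O\Big(\frac{\ln\ell}{\ell}\Big)\Big)\frac{\ln N}{\ell}.$$
For large $N$ we have $\kappa\ge\ell^2$. Hölder's inequality yields
$$E\big[e^{W_0/\kappa}-1\big]\le(RN)^{1/\kappa}(R/K)^{1-1/\kappa}=\frac RK(NK)^{1/\kappa}\le\ell^{-5}.\tag{9}$$
We also have
$$EW_0\le\kappa\delta/\ell^2.\tag{10}$$
If $\delta=\ell^{-3}$, this follows from (9). Otherwise $\delta=I(1)$ and $n_0=R=1$, so $EW_0\le I(1)=\delta$.

*Step 3: Short lags.* By (4), (10) and Lemma 2,
$$\sum_{j<48n\ell}a_jE[W_0;B_0>j]\le48\ell F(n)\,EW_0\le\frac{192\,\kappa}{\ell}\,G^\circ.\tag{11}$$

*Step 4: Long lags.* Let $j\ge48n\ell$ and $k=\lceil j/\ell\rceil$. The variable $W_0$ depends only on the source from time $-n$ on. It is thus separated from the event on the right of (7) by $j-k\ge(1-2/\ell)j$ slots. Lemma 3 with $V=W_0/\kappa$, together with (9), gives
$$E[W_0;B_0>j]\le\kappa\Big(I\big(\lceil(1-2/\ell)j\rceil\big)+\ell^{-5}q(\lceil j/\ell\rceil)\Big).$$
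By Lemmas 2 and 4,
$$\sum_{j\ge48n\ell}a_jE[W_0;B_0>j]\le\kappa\Big(\frac1{1-2/\ell}+O(\ell^{-4})\Big)G^\circ.\tag{12}$$

Finally, $K=O(\kappa/\ell)$ and $\omega(\mathcal C)\ge1-1/(2\ell)$. Substituting (11) and (12) into (8) gives $G\le(1+O(1/\ell))\kappa G^\circ$, as required. ∎

At the price of a constant factor, the scheduler can ignore the ages as well.

**Corollary 1.** Consider the standard model with sources of size at most $N$. For every policy $\pi$, there is a policy that draws the selected set independently in each slot from a fixed distribution and has average information at least $(1-1/e)\,\mathcal I(\pi)/\Gamma_N$.

*Proof.* Take a sequence of horizons along which the expected selection frequencies under $\pi$ converge to numbers $r_i\in[0,1]$. They sum to $m$, so they are the marginals of a distribution on $m$-element sets. Draw from this distribution, and let $\lambda=\rho_ir_i$.

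Use the weights that average over each horizon. For source $i$ under $\pi$, we have $a_1\to\lambda$, $F(k)\le\min\{1,ka_1\}$, and
$$G^\circ=\sum_kF(k)\big(I(k)-I(k+1)\big).$$
The average information of the random schedule for this source is the same sum with $1-(1-\lambda)^k$ in place of $F(k)$. Since $1-(1-\lambda)^k\ge(1-1/e)\min\{1,k\lambda\}$, dominated convergence and Theorem 1 give the claim. ∎

### B. Total Variation

Let $v(j)=\int\mathrm{TV}(T^j(x,\cdot),\omega)\,\omega(dx)$ and $v(\infty)=0$.

**Theorem 2.** There is an absolute constant $C$ with the following property. Consider a source in a polling network such that $(S_0,S_1)$ has a density with respect to $\omega\otimes\omega$ and $v(j)\to0$. For every policy and all nonincreasing summable weights,
$$\sum_tw_tE\,\mathrm{TV}(X(t),\omega)\le C\sum_tw_tE\,v(A_t).$$

*Proof.* Use Section III with total variation, $\ell=24$ and $c(j)=1$. Since $Z_1\le1$, Lemmas 5 and 6 give
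$$G\le2G^\circ+2\sum_ja_jE[Z_1(S_{-1});B_0>j]\le2G^\circ+2v(1)F(48n)+2\sum_{j\ge48n}a_jq(j).$$
We have $v(1)\le24^3\delta$. The right side is therefore $O(G^\circ)$ by (4) and Lemmas 2 and 4. ∎

For any decision about the current state with loss in $[0,1]$, the Bayes risk is $1$-Lipschitz in total variation. Theorem 2 thus bounds the reduction of every such risk, under every policy, by a single function of the age.

### C. Discussion

The assumption that the monitor decides when to sample is essential. Consider a binary source that is redrawn from $\omega=(1-f,f)$ with probability $1/2$ in each slot. Convexity gives $I(j)\le2^{1-j}I(1)$. Suppose that a sensor sees the source and transmits exactly when the state is $1$. The monitor then always knows the previous state, so its information is $I(1)$. But $P[A_t=j]\le f$, so $E\,I(A_t)\le2fI(1)$. The ratio is unbounded as $f\to0$.

We have not optimized the absolute constants, and those given by the proofs are large. Theorem 1 establishes uniformity over sources and the growth in $N$. It does not give a useful numerical bound for small $N$.

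## V. Asymptotic Tightness

We use the following *burst source*, with parameters $N$ and $f,p,\theta\in(0,1)$. State $0$ is dormant, and states $1,\dots,N-1$ are active.

- A dormant source moves to a uniformly chosen active state with probability $\theta f$, and otherwise stays dormant.
- An active source becomes dormant with probability $\theta(1-f)$. If it stays active, its state is redrawn uniformly among the active states with probability $p$, and is kept otherwise.

This chain is irreducible, aperiodic and reversible. Its stationary law gives mass $f/(N-1)$ to each active state.

Suppose that there are $M=km$ such sources and $m$ reliable channels. The *frame policy* divides time into frames of length $\Lambda$, a multiple of $k$. In the first $k$ slots of a frame it polls every source once, in a fixed order. If none is found active, it repeats this round until the frame ends. Otherwise it spends the rest of the frame on a fixed set of $m$ sources that contains as many of those found active as possible.

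**Theorem 3.** For every $m\ge1$ and all sufficiently large $N$, there is a standard model with $m$ reliable channels and identical irreducible aperiodic $N$-state sources in which
$$\sup_\pi\mathcal I(\pi)\ge\Big(1-O\Big(\frac{\ln\ln\ln N}{\ln\ln N}\Big)\Big)\frac{\ln N}{\ln\ln N}\ \sup_{\pi\ \mathrm{blind}}\mathcal I(\pi)>0.$$
The same holds for discounted information when the discount factor is close enough to $1$.

*Proof.* Use burst sources with
$$\ell=\lceil\ln\ln N\rceil,\quad k=\lceil\ell\ln N\rceil,\quad f=\frac1{k\ell},\quad p=\frac1\ell,\quad\Lambda=k\ell.$$
Then $Mf=m/\ell$.

We first bound blind policies. The information that $S_0$ carries on whether $S_j$ is active is at most $h(f)$. Given $S_0$ and that $S_j$ is active, the law of $S_j$ is a mixture of the uniform law and a point mass at $S_0$. The point mass arises only if the source stays active throughout and is never redrawn. The chain rule and convexity therefore give
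$$I(j)\le h(f)+f(1-p)^j\ln N.$$
At most $m$ sources have any given finite age. Since $h(f)\le f\ln(e/f)$, the total information of a blind policy in any slot is at most
$$Mh(f)+mf\ell\ln N\le\frac m\ell\big(\ln(k\ell)+2\big)=\frac m\ell\big(\ell+O(\ln\ell)\big).\tag{13}$$

Now use the frame policy and let $\theta\to0$. With probability tending to $1$, no source switches between dormant and active during a given frame. The number $Y$ of active sources at the start of the frame is binomial with parameters $M$ and $f$. By Markov's inequality,
$$E\min\{Y,m\}\ge E[Y;Y\le m]=Mf\,P[\mathrm{Bin}(M-1,f)<m]\ge\frac m\ell\Big(1-\frac1\ell\Big).$$
For an active state $x$, the limiting entropy of $T(x,\cdot)$ is at most $\ln2+p\ln(N-1)$. Since $f\le1/2$,
$$\lim_{\theta\to0}D(T(x,\cdot)\|\omega)\ge\ln\frac{N-1}{f}-\ln2-p\ln(N-1)\ge(1-p)\ln(N-1).$$
If no source switches, the policy receives $\min\{Y,m\}$ active states in each of the last $\Lambda-k$ slots. Its expected information per slot, averaged over any frame, is thus at least
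$$\Big(1-\frac1\ell\Big)^3\frac m\ell\ln(N-1)-o(1)\qquad(\theta\to0).\tag{14}$$

Choose $\theta$ small and compare (14) with (13). These bounds hold in every frame and every slot, respectively, so they also give the discounted statement. ∎

## VI. The Ratio of Optimal UoIs

So far we have compared reductions of UoI. One can also compare the UoI that remains, and the answer is different. In the standard model with finite-state sources, let $J^*$ be the infimum over all policies of the long-run average sum-UoI, defined as an upper limit. Let $J^\circ$ be the infimum over blind policies.

**Theorem 4.**

1. With $M=km$ finite-state sources and $m$ reliable channels, $J^\circ\le\frac{k+1}2J^*$. For all integers $k\ge2$ and $m\ge1$, this factor cannot be lowered, even for identical three-state sources.
2. If every source is binary and satisfies $T(0,1)+T(1,0)\le1$, then $J^\circ\le2J^*$ for all $M$, $m$ and $\rho_i$. No smaller constant works for all such systems.

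*Proof.* Put $\bar H(j)=H(S_j\mid S_0)$ and $\bar H(\infty)=H(\omega)$. A blind policy has expected UoI $E\bar H(A_t)$.

For statement 1, the history before slot $t$ is $\mathcal F_{t-1}$-measurable. Every policy therefore has expected UoI at least $\bar H(1)$ for each source. The chain rule gives $\bar H(j)\le j\bar H(1)$, and round-robin scheduling has average age $(k+1)/2$. This proves the bound.

For statement 2, label the states so that $f=\omega(1)\le1/2$. Let
$$y_j=1-\big(1-T(0,1)-T(1,0)\big)^j\in[0,1].$$
At age $j$, the UoI is $h(fy_j)$ if the last sample was $0$, and $h((1-f)y_j)$ if it was $1$. The second value is at least the first, because $fy_j\le(1-f)y_j\le1-fy_j$. Since $h(u)/u$ is nonincreasing,
$$\bar H(j)=(1-f)h(fy_j)+fh((1-f)y_j)\le2(1-f)h(fy_j).$$
Hence, in every slot, the expected UoI of $\pi^\circ$ is at most twice that of $\pi$.

Appendix II shows that both factors are best possible. ∎

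## VII. Conclusion

For polling networks with independent stationary, irreducible and aperiodic $N$-state Markov sources, we found the largest factor by which reading samples can increase the information delivered. It is asymptotic to $\ln N/\ln\ln N$. No choice of transition probabilities, channels or scheduling constraints asymptotically beats the simple mechanism of finding rare bursts and following them. For total variation the factor is bounded by an absolute constant. The ratio of the remaining UoIs, in contrast, can grow linearly with the number of sources per channel as soon as the sources have three states.

The best factors for small $N$ remain unknown. Our proof also does not cover samples that spend several slots in transit, because the weights $a_j$ then need not be monotone. Whether the same law holds for queues is an open question.

## Appendix I

### A. Proof of Lemma 2

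For $j\ge1$ we have $\{A_{t+1}=j+1\}\subseteq\{A_t=j\}$ and $P[A_1=j+1]=0$. Since $w_{t+1}\le w_t$, it follows that $a_{j+1}\le a_j$. Thus $F(k)/k$ is nonincreasing, which gives the first inequality.

For the second, each value $k'$ of $\lceil j/c\rceil$ comes from at most $c$ indices $j$. Each of them satisfies $j\ge k'$, and hence $a_j\le a_{k'}$.

For the third, $\lceil\theta j\rceil\le k$ is equivalent to $j\le k/\theta$. Therefore
$$\sum_ja_jz(\lceil\theta j\rceil)=\sum_kF(\lfloor k/\theta\rfloor)\big(z(k)-z(k+1)\big)\le\frac1\theta\sum_kF(k)\big(z(k)-z(k+1)\big)=\frac{G^\circ}{\theta}.$$
∎

### B. Proof of Lemma 4

Let $j\ge12n$ and $k=\lceil j/2\rceil$. Let $V$ be the indicator that the last block ending by time $-n$ is unmarked. This block lies in $[-3n,-n]$, so $B_0>j$ implies $V=1$. Also $E[e^V-1\mid\Theta]\le6\eta$.

The block is separated from the event on the right of (7) by at least $j-k-2n\ge\lceil j/4\rceil$ slots. Lemma 3 gives
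$$q(j)\le z(\lceil j/4\rceil)+6\eta\,q(\lceil j/2\rceil).\tag{15}$$
The sequence $q(j)$ is nonincreasing and $6\eta<1$, so (15) forces its limit to be zero. Thus $B_t$ is finite almost surely.

Put $Q(x)=\sum_{j\ge x}a_jq(j)$, which is finite. For even $x\ge12n$, Lemma 2 and (15) give
$$Q(x)\le4G^\circ+12\eta\,Q(x/2).\tag{16}$$
Since $12\eta\le1/2$, we have
$$Q(6n)\le F(12n)+Q(12n)\le F(12n)+4G^\circ+\tfrac12Q(6n),$$
and so $Q(6n)\le2F(12n)+8G^\circ$. Three applications of (16) now yield
$$Q(48n)\le7G^\circ+(12\eta)^3Q(6n)\le8G^\circ+2\cdot12^3\,\delta F(12n)=O(G^\circ),$$
where the last step uses (4) and Lemma 2. Finally,
$$\delta\sum_ja_jq(j)\le\delta F(48n)+Q(48n)=O(G^\circ).$$
∎

## Appendix II

This appendix proves the tightness claims of Theorem 4. We use $M=km$ identical burst sources and reliable channels. The function $\bar H$ is nondecreasing, and at most $m$ sources have each finite age. Hence
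$$J^\circ\ge m\sum_{j=1}^k\bar H(j).\tag{17}$$

Under the frame policy, all ages are at most $\Lambda$ after the first frame. Call a frame *steady* if no source switches between dormant and active during it or the preceding frame. Each later frame is steady with probability tending to $1$ as $\theta\to0$. If a steady frame has exactly one active source, that source has age $1$ except in at most $k$ slots, where its age is at most $k+1$. Its average age is then at most $1+k^2/\Lambda$.

### A. Three-State Sources

Take $N=3$ and put $h_j=h\big((1-(1-p)^j)/2\big)$. As $\theta\to0$, the entropy of $T^j(x,\cdot)$ tends to $h_j$ for active $x$ and to $0$ for dormant $x$. Moreover, $h_j\le jh_1$, and $h_j/h_1\to j$ as $p\to0$. By (17),
$$\liminf_{\theta\to0}J^\circ\ge mf\sum_{j=1}^kh_j.$$
A given source is active with probability $f$, and some other source is active with probability at most $Mf$. The frame policy therefore gives
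$$\limsup_{\theta\to0}J^*\le Mfh_1\Big(1+\frac{k^2}{\Lambda}+Mf\Lambda\Big).$$
Choose $\Lambda$ large, and then $f$ and $p$ small. The ratio of the two bounds approaches $(k+1)/2$. ∎

### B. Binary Sources

Take $N=2$, $m=1$, $k=M$ and $\Lambda=M^2$. Here $T(0,1)+T(1,0)=\theta<1$. Put $u=\theta\ln(1/\theta)$. As $\theta\to0$, the UoI at age $j$ is $(fj+o(1))u$ after a dormant sample and $((1-f)j+o(1))u$ after an active one. By (17),
$$\liminf_{\theta\to0}J^\circ/u\ge f(1-f)M(M+1).$$

Under the frame policy the ages are bounded, so frames that are not steady contribute $o(u)$. For steady frames, we bound the limiting average cost per slot in units of $u$.

- With no active source, the policy is round-robin and costs $fM(M+1)/2$.
- Exactly one source is active with probability at most $Mf$, and the cost is then at most $2+fM\Lambda$.
- Two or more are active with probability at most $M^2f^2$, and the cost is then at most $M\Lambda$.

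Consequently,
$$\limsup_{\theta\to0}J^*/u\le \frac{fM(M+1)}2+2Mf+2M^5f^2.$$
As $f\to0$, the ratio of the two bounds tends to $2(M+1)/(M+5)$. This tends to $2$ as $M\to\infty$. ∎
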